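# The Size of Decompositions of the SEQBIN Constraint

Claude

*Autonomous unpublished manuscript*

**Abstract.** Katsirelos, Narodytska and Walsh enforce domain consistency on SEQBIN over $n$ variables and $d$ values in $O(nd^2)$ time when its hard constraint $B$ is monotone. This is a factor $n$ faster than dynamic programming. We ask how much of the saving survives when the constraint is decomposed into clauses and left to unit propagation. For monotone $B$ we give a decomposition of size $O(nd^3\log^3 n)$ that enforces domain consistency. For $n\ge d^2$ this is optimal in the worst case up to logarithmic factors, even if $B$ allows every tuple. For arbitrary $B$, the $O(n^2d^2)$ size of dynamic programming is optimal in the same sense. Finally, for one fixed pair of constraints on seven values, merely detecting disentailment requires size $n^{2-o(1)}$, although a propagator needs only $O(n\log^2 n)$ operations.

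## 1 Introduction

A global constraint can enter a solver as a dedicated algorithm or as a collection of clauses. Clauses are incremental, they explain their own pruning, and any SAT solver accepts them. It is therefore worth knowing what we pay for using them. The SEQBIN meta-constraint [2] is an instructive case. It enforces one binary constraint $B$ along a sequence and counts the violations of another, $C$. Katsirelos, Narodytska and Walsh [1] found that for monotone $B$ the attainable counts have a rigid "zipper" structure, and used it to replace a quadratic dynamic program by an algorithm linear in $n$. The known decompositions still simulate the dynamic program. Can unit propagation exploit zippers too?

We show that it can, at the price of a factor $d$, and that without monotonicity it cannot substantially beat the dynamic program. Up to logarithmic factors, the worst-case size of a decomposition that enforces domain consistency is $nd^3$ for monotone $B$ with $n\ge d^2$ (Theorems 1 and 2), and $n^2d^2$ for arbitrary $B$ (Theorem 3). An almost quadratic bound holds for a fixed non-monotone $B$ and a fixed $C$ even if we only want to detect failure (Theorem 4). All lower bounds are unconditional.

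## 2 Background

The variables $X_1,\dots,X_n$, $n\ge2$, range over $d$ values, and $N$ ranges over $[0,n-1]$. We write $[q]=\{1,\dots,q\}$ and take logarithms to base 2. The variable-value *pairs* $X_i=v$ and $N=t$ are denoted $x_{i,v}$ and $y_t$. A *state* $D$ is the set of pairs that remain in the domains $D(X_i)$ and $D(N)$. A *support* for a pair is a solution within $D$ that contains it. Enforcing *domain consistency* (DC) removes exactly the pairs without support.

A binary constraint $B$ is *monotone* if there is a total order $\prec$ on the values such that $(a,b)\in B$, $a\preceq a'$ and $b\preceq b'$ imply $(a',b')\in B$. The constraint TRUE allows all tuples and is monotone. We set $c(a,b)=0$ if $(a,b)\in C$, and $c(a,b)=1$ otherwise.

Let $\Phi$ be a set of nonempty clauses over the pairs, viewed as Boolean variables, and any auxiliary variables. Its *size* is its number of literal occurrences. Unit propagation computes the least set of literals $UP(D)$ that contains

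- the *initial* literals $\neg z$, for the pairs $z\notin D$, and
- a literal of a clause whenever it contains the complements of the other literals of that clause. We call these complements the *premises*.

There is a *conflict* if $UP(D)$ contains a literal and its complement. Note that $D\subseteq D'$ implies $UP(D')\subseteq UP(D)$. The usual splitting of long clauses at most triples the size, and preserves conflicts and propagation on the old variables. In lower bounds we therefore assume that clauses have at most three literals.

## 3 Decomposing SEQBIN

A *path* is a sequence $P$ with $P_i\in D(X_i)$ for all $i$ and $(P_i,P_{i+1})\in B$ for all $i<n$. Its *cost* is $c(P)=\sum_{i<n}c(P_i,P_{i+1})$. Paths on an interval of positions are defined in the same way.

**Definition 1.** SEQBIN$(N,X,C,B)$ *holds iff $X$ is a path and $N=c(X)$.*

In [1,2], $N$ is the cost plus one, which only renames its values. The following notions are essentially those of [3].

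**Definition 2.** *$\Phi$ is a* checker *if, for every state $D$, $UP(D)$ has a conflict iff $D$ has no solution. A checker is a* DC decomposition *if, whenever $D$ has a solution, $\neg z\in UP(D)$ holds for exactly the pairs $z$ without support.*

The formula may depend on $n$, $B$ and $C$ in any way, but not on the state.

*Example 1.* Let $n=7$, let $B$ be TRUE and let $C$ be equality. Take $D(X_1)=D(X_7)=\{1\}$ and $D(X_i)=\{1,2\}$ otherwise. Paths have costs $\{0,2,4,6\}$, and paths through $x_{3,2}$ have costs $\{2,4\}$. If $D(N)=\{3\}$, a checker must reach a conflict. If $D(N)=\{0,6\}$, a DC decomposition must derive $\neg x_{3,2}$. □

### 3.1 A circuit representation

We build decompositions from monotone circuits, as in [3].

**Lemma 1.** *Suppose that a circuit of $s$ binary AND and OR gates and constants takes the indicator bits of $D$ and computes, for every pair, whether it has a support. Then there is a DC decomposition of size $O(s+nd)$.*

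*Proof.* Identify the inputs with the pairs and introduce a variable for each gate. For $g=g_1\wedge g_2$ post $\neg g\vee g_1$ and $\neg g\vee g_2$. For $g=g_1\vee g_2$ post $\neg g\vee g_1\vee g_2$. For a constant zero $g$ post $\neg g$. Post $\neg z\vee g_z$ for each pair $z$ with output $g_z$, and post $\bigvee_t y_t$.

Unit propagation falsifies every gate that evaluates to zero on $D$. Hence it falsifies every unsupported pair, and reaches a conflict if there is no solution. Conversely, evaluating the circuit on a solution within $D$ satisfies all clauses and initial literals. So in this case there is no conflict, and no pair of that solution is falsified. □

### 3.2 Earlier decompositions and lower bounds

An automaton can remember the last value and the cost so far. Decomposing the resulting REGULAR constraint [6,7] gives a DC decomposition of size $O(n^2d^2)$ for any $B$ and $C$. This is how CARDPATH is treated in [4,5], and it is the clausal form of the algorithm PATHDP of [1]. We know of no smaller decomposition for general monotone $B$. The propagator of [1] does not yield one through Lemma 1, since it compares costs with the least cost in their layer, and such differences are not monotone in the state. Our construction instead uses the trees of unary counters [8] and the merging networks [9,10] familiar from cardinality constraints.

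The lower bounds for cardinality constraints in [11,12] are linear. Bessiere, Katsirelos, Narodytska and Walsh [3] obtain superpolynomial bounds for ALLDIFFERENT by turning decompositions into monotone circuits. Since propagation can run in cycles, their translation may square the size. It therefore gives nothing superlinear from the $\Omega(n^2/\log^6 n)$ bound of Grinchuk and Sergeev [13] for Boolean convolution, or from the $n^2$ bound announced in [14]. Those bounds also concern circuits with many outputs, whereas a checker has one. We adapt circuit techniques to work on unit propagation directly.

## 4 A decomposition for monotone $B$

**Theorem 1.** *For monotone $B$ and arbitrary $C$,* SEQBIN$(N,X,C,B)$ *has a DC decomposition of size $O(nd^3\log^3 n)$.*

Section 4.1 describes the costs through a pair by four numbers. Section 4.2 reduces the search for a support to $O(\log n)$ comparisons with thresholds that all pairs share. Section 4.3 makes each comparison for all pairs at once. Throughout this section $B$ is monotone.

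### 4.1 Cost structure

It is shown in [1] that a cost set is either a progression of difference two (a zipper) or an interval extended by short zippers, and that the cost sets of one variable have close bounds. The next two lemmas are the forms of these facts that we need. We give short direct proofs.

**Lemma 2.** *If $P,Q$ are paths and $c(P)<t<c(Q)$, with all three numbers of the same parity, then some path has cost $t$.*

*Proof.* Suppose no path has cost $t$, and choose such $P,Q$ differing in as few positions as possible. Note that $c(Q)-c(P)\ge4$.

A *mix* is a path, other than $P$ and $Q$, that agrees with one of them at every position. The cost of a mix has the other parity, since otherwise it could replace $P$ or $Q$. Changing one position changes a cost by at most 2. So a mix that differs from $P$ or $Q$ in one position differs from it in cost by exactly 1.

Call a position $i$ with $P_i\ne Q_i$ *free in $P$* if replacing $P_i$ by $Q_i$ gives a path, and define *free in $Q$* symmetrically. By monotonicity, the positions of $I=\{i:P_i\prec Q_i\}$ are free in $P$, and those of $J=\{i:Q_i\prec P_i\}$ are free in $Q$. If $|I\cup J|\le2$, then $c(Q)-c(P)\le2$, either directly or through a mix next to both. Hence $|I\cup J|\ge3$.

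Two nonadjacent positions cannot be free in the same path. Changing both would give a mix whose cost differs from that of the path by the even number $\pm1\pm1$.

The rest of the argument is symmetric in $P$ and $Q$, so assume $|I|\ge2$. Then $I=\{i,i+1\}$ and $J\neq\emptyset$. Reversing the sequence if necessary, some $j\in J$ exceeds $i+1$. It follows that $i-1\notin I\cup J$. So $(Q_{i-1},P_i)=(P_{i-1},P_i)\in B$ if $i>1$. Also $(P_i,Q_{i+1})\in B$, because $P_{i+1}\prec Q_{i+1}$. Thus $i$ and $j$ are both free in $Q$, a contradiction. □

The *parity* of a path is that of its cost. For $z=x_{i,v}$, let $lb_p(z)$ and $ub_p(z)$ be the least and greatest costs of a path of parity $p$ through $z$. They are $+\infty$ and $-\infty$ if there is no such path.

**Lemma 3.** *Suppose $z$ lies on a path $R$ of parity $p$, and let $P$ be any path. Then $z$ lies on a path of parity $p$ whose cost is within 10 of $c(P)$.*

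*Proof.* We can *graft* one path into another on an interval of $k$ positions. Follow the first path on the interval, take the $\prec$-larger of the two values at each position next to it, and follow the second path elsewhere. By monotonicity the result is a path. Its cost is within $k+3$ of that of the second path.

Grafting $R$ into $P$ at the position of $z$ gives a path $P'$ through $z$ with $|c(P')-c(P)|\le4$. If $P'$ has parity $p$ we are done.

Otherwise, move from $P'$ up to the pointwise maximum of $P'$ and $R$, and then down to $R$, one position at a time. Every sequence on the way is a path through $z$. Two consecutive ones, differing at some position $j$, have different parities. Graft each of them into $P'$ on $[j-1,j+1]\cap[n]$. The two results pass through $z$, have costs within 6 of $c(P')$, and still have different parities. □

### 4.2 Holes in the domain of $N$

Let $F$ be the set of values in $D(N)$ that are costs of paths. For a set $H\subseteq[0,n-1]$ whose elements all have parity $p$, define

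$$\mathrm{test}(z,H)=[\,lb_p(z)\le\max(F\cap H)\,]\wedge[\,ub_p(z)\ge\min(F\cap H)\,].$$

The test is false if $F\cap H=\emptyset$.

*Example 2.* One test per parity is not enough. In Example 1 with $D(N)=\{0,6\}$, the unsupported pair $x_{3,2}$ passes the test for the even numbers, since $2\le6$ and $4\ge0$. □

For $r\in[0,9]$, $0\le k<\lceil\log n\rceil$ and $\beta\in\{0,1\}$, let $H_{r,k,\beta}$ consist of the $t\in[0,n-1]$ with $t\equiv r\pmod{10}$ whose $k$th binary digit is $\beta$.

**Lemma 4.** *The pair $z=x_{i,v}$ has a support iff*

$$\bigvee_r\ \bigwedge_k\ \bigvee_\beta\ \mathrm{test}(z,H_{r,k,\beta}).\tag{1}$$

*Proof.* If $z$ has a support of cost $t$, take $r=t\bmod10$ and, for each $k$, let $\beta$ be the $k$th digit of $t$.

Conversely, let $r$ witness (1). Let $p$ be its parity and let $F_r=\{t\in F:t\equiv r\pmod{10}\}$. Some test succeeds, so $z$ lies on a path of parity $p$. By Lemma 2, applied with $D(X_i)=\{v\}$, it suffices to find $t\in F_r$ with $lb_p(z)\le t\le ub_p(z)$.

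*Case 1. $F_r$ has three elements $t_1<t<t_2$.* Lemma 3 gives $lb_p(z)\le t_1+10\le t\le t_2-10\le ub_p(z)$.

*Case 2. $|F_r|\le2$.* For some $k$, each of $H_{r,k,0}$ and $H_{r,k,1}$ contains at most one element of $F$. The test succeeds for one of them, and its element is the required $t$. □

### 4.3 The circuit

*Proof of Theorem 1.* We construct the circuit required by Lemma 1.

A *counter* of range $m$ is a number $u\in\{-\infty,0,\dots,m\}$ carried by the wires $[u\ge0],\dots,[u\ge m]$. A maximum of two counters takes $O(m)$ OR gates. A sum $u+u'$ takes $O(m\log(m+1))$ gates: merge the wires for positive thresholds with Batcher's network [10], and conjoin each output with the new zero wire $[u\ge0]\wedge[u'\ge0]$.

Split $[1,n]$ recursively into a balanced binary tree of segments. A segment $\sigma=[i,j]$ has length $|\sigma|=j-i$. Its left and right children $\sigma',\sigma''$ share an endpoint, and leaves have length 1. We use two *scores* for a path, the sum of $c$ and the sum of $1-c$ over its consecutive values. We build the counters below for each score. Parities are added modulo 2.

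**Phase 1. Scores of segments.** Let $M_\sigma(a,b,p)$ be the greatest score of a path on $\sigma$ of parity $p$ that starts with $a$ and ends with $b$. It is a counter of range $|\sigma|$. At a leaf $[i,i+1]$, each of its wires is zero or $x_{i,a}\wedge x_{i+1,b}$. At other segments,

$$M_\sigma(a,b,p)=\max_{e,q}\big(M_{\sigma'}(a,e,q)+M_{\sigma''}(e,b,p+q)\big).$$

The lengths on each level sum to less than $n$, so this takes $O(nd^3\log^2n)$ gates.

**Phase 2. Supports for $N$.** Let $t$ have parity $p$. By Lemma 2, $t\in F$ iff $t\in D(N)$, some path of parity $p$ has first score at least $t$, and some path of parity $p$ has second score at least $n-1-t$. We read this from the counters $\max_{a,b}M_{[1,n]}(a,b,p)$.

For each set $H$ in (1), running disjunctions then give the counters $\max(F\cap H)$ and $n-1-\min(F\cap H)$ with $O(n)$ gates. Both are $-\infty$ when $F\cap H=\emptyset$.

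**Phase 3. Comparisons.** Each half of a test now asks, for one of the scores, a parity $p$ and a counter $h$ that does not depend on $z$:

$$\text{does some path of parity $p$ through $z$ have score}+h\ge n-1\,?\tag{2}$$

The first half uses the second score and $h=\max(F\cap H)$. The second half uses the first score and $h=n-1-\min(F\cap H)$.

For $\sigma=[i,j]$, let $O_\sigma(a,b,q)$ be the greatest total score of a path on $[1,i]$ ending with $a$ and a path on $[j,n]$ starting with $b$, of total parity $q$. Put

$$R_\sigma(a,b,q)=O_\sigma(a,b,q)+h-(n-1-|\sigma|).$$

At the root this is $h$ if $q=0$ and $x_{1,a},x_{n,b}\in D$, and $-\infty$ otherwise. For a left child,

$$R_{\sigma'}(a,e,q)=\max_{b,q'}\big(R_\sigma(a,b,q')+M_{\sigma''}(e,b,q+q')-|\sigma''|\big),\tag{3}$$

and right children are symmetric.

We store $R_\sigma$ *clipped* to range $|\sigma|$: negative numbers become $-\infty$, and numbers above $|\sigma|$ become $|\sigma|$. A finite value of $M_{\sigma''}-|\sigma''|$ lies in $[-|\sigma''|,0]$. So a negative $R_\sigma$ gives a negative term in (3), and $R_\sigma\ge|\sigma|$ gives a term of at least $|\sigma'|$ whenever $M_{\sigma''}$ is finite. Hence (3) computes the clipped child correctly from the clipped parent. Subtracting $|\sigma''|$ and clipping only select wires.

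At a leaf $\sigma=[i,i+1]$, a path as in (2) passes through both $x_{i,a}$ and $x_{i+1,b}$ iff

$$R_\sigma(a,b,p+q)+M_\sigma(a,b,q)\ge1\quad\text{for }q=c(a,b).$$

Clipping does not affect this condition. A disjunction over the values of one neighbouring variable answers (2) for $z$. Thus $O(nd^3\log^2n)$ gates answer (2) for all pairs.

**Phase 4. Supports for $X$.** Run Phase 3 twice for each of the $O(\log n)$ sets $H$, and combine the results by (1). The total size is $O(nd^3\log^3n)$. □

The total work of unit propagation down a branch of a search tree is linear in the size of the formula. This gives:

**Corollary 1.** *For monotone $B$, DC on* SEQBIN *can be maintained down an entire branch in $O(nd^3\log^3n)$ time. This covers* CHANGE *and* SMOOTH, *for which $B$ is* TRUE.

## 5 Lower bounds for domain consistency

In both theorems below, $n$ exceeds an absolute constant.

**Theorem 2.** *For all $n$ and all $d\ge6$ there is a constraint $C$ such that every DC decomposition of* SEQBIN$(N,X,C,\mathrm{TRUE})$ *has size $\Omega\big(nd\min(n,d^2)/\log^4(nd)\big)$. For $n\ge d^2$ this is $\Omega(nd^3/\log^4n)$.*

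**Theorem 3.** *For all $n$ and all $d\ge9$ there are constraints $B$ and $C$ such that every DC decomposition of* SEQBIN$(N,X,C,B)$ *has size $\Omega\big(n^2d^2/\log^6(nd)\big)$.*

Both proofs make the decomposition compute many disjunctions that have little in common. When $B$ is TRUE, a single state exposes too few of them. We therefore expose them one at a time along a chain of states, and show that clauses cannot be reused much along the chain.

### 5.1 Chains of states

A family of sets $S_1,\dots,S_\rho$ is *$K$-thin* if no $K$ of them, with distinct indices, have $K$ common elements. The next lemma extends the argument of Mehlhorn [15] and Pippenger [16] for Boolean sums to unit propagation and to chains.

**Lemma 5.** *Let $Z$ be a set of pairs, and let $D_1\subseteq\dots\subseteq D_\rho$ be states that are disjoint from $Z$ and have solutions. Let $o_s\in D_s$ and $S_s\subseteq Z$ be such that, for every $W\subseteq Z$,*

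$$o_s\text{ has a support in }D_s\cup W\iff W\cap S_s\ne\emptyset.$$

*If $S_1,\dots,S_\rho$ is $K$-thin, $K\ge2$, then every DC decomposition with at most three literals per clause has at least $\big(\sum_s|S_s|-\rho K\big)/(4K^2)$ variables.*

*Proof.* Put $L_s=UP(D_s\cup(Z\setminus S_s))$. For a literal $g$, put

$$T_s(g)=\{z\in Z: g\notin UP(D_s\cup\{z\})\}.$$

Since $UP$ reverses inclusions, $T_s(g)\subseteq T_{s'}(g)$ for $s\le s'$, and $T_s(g)\subseteq S_s$ for $g\in L_s$. Since the decomposition enforces DC, $\neg o_s\in L_s$ and $T_s(\neg o_s)=S_s$. Call $g$ *heavy for $s$* if $g\in L_s$ and $|T_s(g)|\ge K$. Let $h_s$ be the number of such literals.

*Each $s$ has many heavy literals.* An initial literal $\neg z$ of $L_s$ has $T_s(\neg z)\subseteq\{z\}$, so it is not heavy. Every other $g\in L_s$ follows from at most two premises derived earlier, and $T_s(g)$ is contained in the union of their sets $T_s$.

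If $|S_s|\ge K$, start from $\neg o_s$ and replace heavy literals by their premises until none remains. This covers $S_s$ by at most $2h_s$ sets of size less than $K$. In all cases, $h_s\ge(|S_s|-K)/(2K)$.

*Each literal is heavy for few $s$.* If $g$ were heavy for $s_1<\dots<s_K$, then $T_{s_1}(g)\subseteq T_{s_j}(g)\subseteq S_{s_j}$ for every $j$. This contradicts thinness.

Each variable has two literals, so $\sum_sh_s$ is at most $2K$ times the number of variables. □

Both constructions use independent, uniformly random 0/1 matrices $E$ and $U$. Put $\kappa=\lceil4\log(nd)\rceil$. In each construction we forbid at most $2(nd)^{2\kappa}$ *patterns*, each saying that $\kappa^2$ specified entries equal 1. Some pattern occurs with probability at most $2(nd)^{2\kappa}2^{-\kappa^2}<1/32$.

Moreover, each $z\in Z$ will belong to each $S_s$ with probability at least $1/16$. The density $\sum_s|S_s|/(\rho|Z|)$ is at most 1, so it is at least $1/32$ with probability at least $1/32$. We can therefore fix $E$ and $U$ so that no pattern occurs and

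$$\sum_s|S_s|\ge\rho|Z|/32.\tag{4}$$

Values that a construction does not use are absent from its states.

### 5.2 Monotone $B$

*Proof of Theorem 2.* Let $m=\lfloor(d-1)/5\rfloor$, $q=\min(m,\lfloor\sqrt n/2\rfloor)$, $\rho=q^2$ and $J=[\rho+3,n-\rho-2]$. Then $|J|\ge n/4$. The matrices $E$ and $U$ are indexed by $[q]\times[m]$ and $[q]\times J$.

*The constraint.* We use a value $*$, values $a_u,a'_u,b'_u,b_u$ for $u\in[q]$, and values $e_k$ for $k\in[m]$. The constraint $C$ allows exactly

- $(a_u,a_u)$, $(a_u,a'_u)$, $(b'_u,b_u)$ and $(b_u,b_u)$, for all $u$;
- $(a'_u,e_k)$ and $(e_k,b'_u)$, whenever $E(u,k)=1$.

*The chain.* List $[q]^2$ as $(u_1,v_1),\dots,(u_\rho,v_\rho)$. Define nested windows $I_s=[\rho+2-s,\ n-\rho-1+s]$. The state $D_s$ contains

- all values of $N$, and $*$ at every position;
- $a'_u$ at position $j-1$ and $b'_u$ at position $j+1$, whenever $U(u,j)=1$;
- for every $s'\le s$, the value $a_{u_{s'}}$ at all positions of $I_{s'}$ but the last, and $b_{v_{s'}}$ at all positions of $I_{s'}$ but the first.

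Let $Z$ consist of the pairs $X_j=e_k$ with $j\in J$ and $k\in[m]$. We write such a pair as $(j,k)$. Every $D_s$ has the solution that uses $*$ throughout.

In $D_s\cup W$, only $*$ is available outside $I_s$. So the $t_s=2(\rho+1-s)$ copies of $C$ that do not lie inside $I_s$ are violated. Put $o_s=y_{t_s}$. This pair has a support iff $C$ can be satisfied throughout $I_s$.

Apart from $*$, the first position of $I_s$ offers only $a_{u_s}$ and the last offers only $b_{v_s}$. With $(u,v)=(u_s,v_s)$, the window must therefore read

$$a_u\cdots a_u\ a'_u\ e_k\ b'_v\ b_v\cdots b_v.$$

The support condition of Lemma 5 thus holds with

$$S_s=\{(j,k): U(u,j)=U(v,j)=E(u,k)=E(v,k)=1\}.$$

*Thinness.* Forbid all-ones $\kappa\times\kappa$ submatrices in $E$ and $U$, and let $K=\kappa^2$. Any $K$ distinct elements of $[q]^2$ mention at least $\kappa$ elements of $[q]$. Any $K$ elements of $Z$ mention at least $\kappa$ positions $j$ or at least $\kappa$ indices $k$. So $K$ sets with $K$ common elements would give a forbidden submatrix in $U$ or in $E$.

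By Lemma 5 and (4), the size is $\Omega(\rho|J|m/\kappa^4)$, as claimed. □

### 5.3 Arbitrary $B$

*Proof of Theorem 3.* Let $q=\lfloor(d-3)/6\rfloor$, $m=\lfloor n/4\rfloor$ and $h=\lfloor n/2\rfloor$. The matrices $E$ and $U$ are indexed by $[q]\times[q]$ and $[q]\times[2,n-2]$.

*The constraints.* We use values $*,\alpha,\omega$, and $e_u,a_u,a'_u,b'_u,b_u,f_u$ for $u\in[q]$. The constraint $B$ allows $(*,*)$ and the consecutive values in the words

$$\alpha\cdots\alpha\ e_u\ a_u\cdots a_u\ a'_u\ b'_v\ b_v\cdots b_v\ f_v\ \omega\cdots\omega\qquad\text{with }E(u,v)=1,\tag{5}$$

where all runs are nonempty. The constraint $C$ is violated iff its first argument is $\alpha$ or some $b_v$. If $e_u$, $a'_u$ and $f_v$ stand at positions $i$, $j$ and $k$, then (5) has cost $i+k-j-3$.

*The state.* All $D_s$ are equal. We take $D(N)=\{0,h-3\}$, $D(X_1)=\{*,\alpha\}$ and $D(X_n)=\{*,\omega\}$. The other positions offer $*$, $\alpha$, $\omega$ and all $a_u,b_u$. Positions in $[n-m,n-1]$ also offer all $f_v$. Whenever $U(u,j)=1$, position $j$ offers $a'_u$ and position $j+1$ offers $b'_u$. The constant path $*$ is a solution of cost 0.

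Let $Z$ consist of the pairs $X_i=e_u$ with $i\in[2,m+1]$, written $(i,u)$. The pairs $o_s$ are the $\rho=mq$ pairs $X_k=f_v$ in the state. A support for one of them has the form (5). Its cost is positive, hence equal to $h-3$, which forces $j=i+k-h$. For large $n$ this $j$ always satisfies $i+2\le j\le k-3$, so there is room for all runs. The support condition therefore holds with

$$S_{k,v}=\{(i,u): E(u,v)=U(u,i+k-h)=U(v,i+k-h)=1\}.$$

*Thinness.* We use a block version of the thin circulant matrices of [13]. Forbid all-ones $\kappa\times\kappa$ submatrices in $E$. Also, for any $\kappa$ numbers $\ell\in[n]$ and any $\kappa$ elements $(\ell',w)\in[n]\times[q]$ such that the $\kappa^2$ cells $(w,\ell+\ell'-h)$ are distinct cells of $U$, forbid that all of them equal 1.

Let $K=\kappa^3$, and suppose that $K$ sets $S_{k,v}$ share $K$ elements $(i,u)$. By the condition on $E$, fewer than $\kappa$ distinct $u$ occur, or fewer than $\kappa$ distinct $v$ occur. The cases are symmetric, so assume the first. Then some $u$ occurs with $\kappa$ positions $i_1,\dots,i_\kappa$.

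Choose indices $(k,v)$ greedily. After choosing $(k,v)$, exclude the at most $\kappa^2$ indices $(k+i_a-i_b,v)$ with $a,b\in[\kappa]$. We can make $\kappa$ choices. The resulting cells $(v,i_a+k-h)$ are distinct and all equal 1, which is forbidden.

By Lemma 5 and (4), the size is $\Omega((mq)^2/\kappa^6)$. □

## 6 A lower bound for disentailment

The proofs above rely on there being many pairs to prune. We now show that deciding whether any solution exists is already expensive. On the values $1,\dots,7$, let $B_0$ allow $(v,v)$ for odd $v$ and $(v,v+1)$ for $v<7$. Let $C_0$ be violated iff its first argument is 1 or 5.

**Theorem 4.** *Every checker for* SEQBIN$(N,X,C_0,B_0)$ *has size at least $n^2/2^{O(\sqrt{\log n})}$. This holds even if it need only be correct when $D(N)=\{\lfloor n/4\rfloor\}$.*

Let $n$ be large and put $m=\lfloor n/4\rfloor$. Let $D_0$ be the state with $D(N)=\{m\}$, $D(X_1)=\{1\}$, $D(X_n)=\{7\}$ and all odd values elsewhere. Let $Z$ consist of three *groups* of pairs,

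$$X_{1+a_1}=2,\qquad X_{m+2+a_2}=4,\qquad X_{2m+3+a_3}=6\qquad(a_1,a_2,a_3\in[m]).$$

Give these pairs the weights $w(z)=a_1$, $-a_2$ and $a_3$ respectively.

A path in $D_0\cup Z$ corresponds to a choice of one pair from each group, and has cost $m+a_1-a_2+a_3$. Call such a choice a *triple* if its weights sum to zero. For $W\subseteq Z$, the state $D_0\cup W$ has a solution iff $W$ contains a triple. There are $m(m-1)/2$ triples. Each element of $Z$ lies in at most $m$ of them, and two distinct elements lie together in at most one.

### 6.1 Random states without solutions

The following construction is a variant of Ruzsa's niveau sets [17]. Put $\lambda=\lceil\sqrt{\log n}\,\rceil$ and $r=192\cdot12^{3\lambda}$.

**Lemma 6.** *There is a random set $W\subseteq Z$ that never contains a triple and misses any fixed $A\subseteq Z$ with $|A|>r$ with probability at most $n^{-3}$.*

*Proof.* Run $3\lambda$ independent rounds. In each round choose $\theta,\varphi_1,\varphi_2$ independently and uniformly in $\mathbb R/\mathbb Z$, and set $\varphi_3=1/2-\varphi_1-\varphi_2$. A pair $z$ in group $i$ *passes* if $\theta w(z)+\varphi_i\in(-1/6,1/6)$ modulo 1. Let $W$ consist of the pairs that fail fewer than $\lambda$ rounds.

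The three numbers $\theta w(z)+\varphi_i$ of a triple sum to $1/2$. So in each round one of its members fails, and $W$ contains no triple.

Start with a subset of $A$ that lies in one group and has more than $r/3$ elements. Call a round *good* if at least a sixth of the current set passes, and in that case keep only the elements that pass. After a *bad* round, keep the whole set. The current size $k$ always exceeds $r/(3\cdot6^{3\lambda})$.

Within a group, the events of passing a round are pairwise independent and have probability $1/3$. By Chebyshev's inequality, whatever happened earlier, a round is bad with probability at most

$$\frac{2k/9}{(k/6)^2}=\frac8k\le8^{-\lambda-1}.$$

If fewer than $\lambda$ rounds are bad, the final nonempty set lies in $W$. So $W$ misses $A$ with probability at most $\binom{3\lambda}{\lambda}8^{-\lambda(\lambda+1)}\le8^{-\lambda^2}\le n^{-3}$. □

### 6.2 Approximating unit propagation

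We use Razborov's method of approximations [18], with a fixpoint computation in place of the induction over gates.

*Proof of Theorem 4.* We may assume that the checker has size at most $n^2$. View the literals and a new symbol $\bot$ as *atoms*. We use the following $O(n^2)$ rules, each with at most two premises:

- the propagation rules of the clauses;
- rules without premises that derive $\neg z$ for the pairs $z\notin D_0\cup Z$;
- rules that derive $\bot$ from a literal and its complement.

Let $cl(W)$ be the closure of $\{\neg z:z\in Z\setminus W\}$ under these rules. Then $\bot\in cl(W)$ iff $W$ contains no triple.

*Labels.* We give some atoms $g$ a label $T(g)\subseteq Z$ of size at most $r$. Initially $T(\neg z)=\{z\}$ for $z\in Z$, and the other atoms have no label. If all premises of a rule have labels, let $A$ be their union. The rule is *small* if $|A|\le r$ and *large* otherwise. As long as possible, apply one of these steps to a small rule with conclusion $g$.

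1. If $g$ has no label, set $T(g)=A$.
2. If $g$ has a label $T(g)\not\subseteq A$, *discard* every triple that meets both $T(g)\setminus A$ and $A$. Then replace $T(g)$ by $T(g)\cap A$.

Labels only shrink, so the process stops. Each element removed from a label discards at most $r$ triples. Hence each atom accounts for at most $r^2$ discarded triples.

*States with a solution.* The following invariant holds: if a triple $\tau$ has not been discarded and misses the label of $g$, then $g\in cl(\tau)$.

This is true initially. When a step is applied and $\tau$ misses $A$, all premises lie in $cl(\tau)$, and so does $g$. This settles step 1. In step 2, a triple that survives and misses $T(g)\cap A$ must miss $T(g)$ or miss $A$. Either way $g\in cl(\tau)$.

*A state without a solution.* Consider the final labels. By Lemma 6 and a union bound, some $W$ contains no triple and meets the set $A$ of every large rule. We claim that every $g\in cl(W)$ has a label that misses $W$.

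This holds for $\neg z$ with $z\in Z\setminus W$, since $T(\neg z)\subseteq\{z\}$. Suppose it holds for the premises of a rule. Then $A$ misses $W$, so the rule is small. As the process has stopped, the conclusion has a label contained in $A$. This proves the claim. In particular, $\bot$ has a label.

*Counting.* No triple $\tau$ has $\bot\in cl(\tau)$. By the invariant, every triple is discarded or meets $T(\bot)$. If there are $a$ atoms, then

$$m(m-1)/2\le ar^2+rm.$$

Since $r=2^{O(\sqrt{\log n})}$, and $a$ is at most twice the size of the checker plus $O(n)$, the theorem follows. □

The obstacle lies in unit propagation itself, as the standard technique of convolution trees (see, e.g., [19]) shows.

**Proposition 1.** *For arbitrary $B$ and $C$, DC can be enforced with $O(nd^3\log^2n)$ arithmetic operations.*

*Proof.* Use the tree of Section 4.3 with sets in place of counters. Let $M_\sigma(a,b)$ be the set of costs of paths on $\sigma$ from $a$ to $b$. Let $R_\sigma(a,b)$ be the set of $t\in[0,|\sigma|]$ that the costs of some prefix ending with $a$ and some suffix starting with $b$ complete to an element of $D(N)$. With elementwise sums and differences,

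$$M_\sigma(a,b)=\bigcup_e\big(M_{\sigma'}(a,e)+M_{\sigma''}(e,b)\big),$$

$$R_{\sigma'}(a,e)=[0,|\sigma'|]\cap\bigcup_b\big(R_\sigma(a,b)-M_{\sigma''}(e,b)\big),$$

and right children are symmetric. Each sum or difference takes $O(|\sigma|\log|\sigma|)$ operations by the fast Fourier transform. Supports for $N$ are read at the root. Supports for $X$ are read at the leaves, by testing whether $M_\sigma(a,b)$ meets $R_\sigma(a,b)$. □

## 7 Conclusions

Unit propagation can exploit the zipper structure of SEQBIN. For monotone $B$, a decomposition of size $O(nd^3\log^3n)$ enforces domain consistency. When $n\ge d^2$, its extra factor $d$ over the propagator of [1] is necessary in the worst case, up to logarithmic factors. For arbitrary $B$, the dynamic program is an optimal decomposition in the same sense. One fixed constraint on seven values needs almost quadratic size just to detect disentailment, although it has a nearly linear propagator.

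Two cases remain open. Our bounds for monotone $B$ do not meet when $n$ is much smaller than $d^2$. Also, Theorem 2 uses a random $C$, so CHANGE and SMOOTH may admit a better dependence on $d$.
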